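\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\allowdisplaybreaks

\newcommand{\ra}{\rightarrow}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\calx}{\mc{X}}
\newcommand{\caly}{\mc{Y}}
\newcommand{\calz}{\mc{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{On the Worst-Case Bias of\\ Directed Information Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A directed information estimator that looks back $k$ samples is typically biased, because the recipient is rarely Markov by itself. We ask how large this bias can be when only the Markov order $d$ of the joint process and the size of the influencing process $Y$ are known. For discrete processes, the worst-case biases of the truncated and partial directed information are exactly $d\log|\caly|/(k-d+1)$ and $\min\{1,d/(k+1)\}\log|\caly|$. Our main result concerns Gaussian autoregressions with a scalar recipient and an $m$-dimensional $Y$. With $q=md$, the truncation bias is unbounded for $k<d+q$, and for all other $k$ its supremum is
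\[
\frac12\log\frac{(k-d-q)!\,(k-d+q)!}{(k-d)!^2}\sim\frac{q^2}{2k}.
\]
This requires no stability margin, no bound on the coefficients, and no bound on the number of conditioning processes. In contrast, the Gaussian partial directed information has unbounded bias at every order. Lastly we show that the rate $q^2/k$ holds uniformly over the dimension of the recipient.
\end{abstract}

\section{Introduction}
Directed information (DI) \cite{massey} measures how much the history of a process $Y$ helps in predicting a process $X$. Standard implementations, including the context tree \cite{jiao} and plug-in \cite{ks} estimators, replace the infinite past by a window of $k$ samples. Schamberg and Coleman \cite{sc} observed that this is typically not harmless even when the joint process is Markov, since $X$ alone then has infinite memory. Such estimators converge to a \emph{truncated} DI (TDI), which exceeds the DI rate. The same paper introduced a \emph{partial} DI (PDI) that errs in the other direction, and measured both errors on randomly drawn models (see also the survey \cite{tsur}). A practitioner, however, holds one unknown process and must choose $k$ for it. This raises the question studied here: how large can the two errors be, given only $k$, the joint Markov order, and the size of $Y$?

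For discrete chains with positive transitions the errors decay exponentially \cite{birch}, but at a rate that depends on the unknown process. The closest uniform result is that of Sharan et al.\ \cite{sharan}: a window of length $k$ loses at most $(\log N)/k$ in predicting a hidden Markov model with $N$ states, which is tight up to a constant for large $N$. That argument counts states, and so says nothing about the Gaussian vector autoregressive (VAR) case, where DI reduces to Granger causality \cite{bbs}. Truncation bias is a recognized problem in that setting \cite{stokes}. It can be avoided by fitting a full parametric model \cite{barnett}, and finite-sample error bounds have been obtained for Gaussian DI \cite{zheng}. To our knowledge, it has not been asked whether the bias is even bounded over all VAR processes of a given order and dimension.

We determine the worst case exactly, for the TDI and the PDI, in both settings. For discrete processes the two quantities behave alike. For Gaussian processes they do not: the PDI admits no uniform guarantee, while the TDI admits one as soon as $k$ reaches an explicit threshold. The worst influencer for the TDI is close to a polynomial trend, and its true DI is close to zero. The proof rests on a sharp finite-degree form of Szeg\H{o}'s theorem. We then extend the order of the bound, though not its exact constant, to vector-valued recipients, and we close with the window lengths that the results call for.

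\section{Preliminaries}
\subsection{Notation}
Throughout, $S=(X,Y,Z)$ is a stationary process indexed by the integers and Markov of order $d\ge1$ ($d$-Markov). The side process $Z$ may be absent, and $W\triangleq(X,Z)$. We write $X_i^j=(X_i,\dots,X_j)$, and $X^j$ for the entire past up to time $j$. Logarithms are natural, and $H$ is differential entropy in the Gaussian case. As in \cite{sc}, {\bf(A1)} means that $X_i$, $Y_i$ and $Z_i$ are conditionally independent given $S^{i-1}$. None of our upper bounds uses {\bf(A1)}, and all of our examples satisfy it.

\subsection{Truncated and Partial Directed Information}
By stationarity, the causally conditional DI, TDI and PDI rates of \cite{sc} can be written as:
\begin{align*}
\bar I&=I(X_0;Y^0\mid W^{-1},Z_0),\\
\bar I_T^{(k)}&=I(X_0;Y_{-k}^0\mid W_{-k}^{-1},Z_0),\\
\bar I_P^{(k)}&=I(X_0;Y_{-k}^0\mid W^{-1},Y^{-k-1},Z_0).
\end{align*}
Our objects of study are the two large-sample biases:
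\begin{align}
B_T^{(k)}&\triangleq\bar I_T^{(k)}-\bar I=I(X_0;W^{-k-1}\mid W_{-k}^{-1},Z_0),\label{bt}\\
B_P^{(k)}&\triangleq\bar I-\bar I_P^{(k)}=I(X_0;Y^{-k-1}\mid W^{-1},Z_0),\label{bp}
\end{align}
where \eqref{bt} holds for $k\ge d$ by joint Markovicity, and \eqref{bp} holds for $k\ge0$ by the chain rule. Both are nonincreasing in $k$.

\subsection{Orthogonal Polynomials}
Let $\int$ denote the average over the unit circle and $\ip{f}{g}=\int f\bar g$, so that $\|f\|^2$ is the sum of the squared moduli of the coefficients of a polynomial $f$. Given a monic $b\in\C[z]$ of degree $q$, let $\mc M_j$ be the space of its multiples of degree at most $j$. For $n\ge q$ define:
\[
h_n(b)\triangleq\min\{\|f\|^2: f\in\mc M_n \text{ monic of degree } n\}.
\]
This is a ratio of positive Gram determinants, and hence a smooth function of the zeros of $b$. The minimizer $f=\Phi b$ is characterized by $f\perp\mc M_{n-1}$, so $\Phi$ is a monic orthogonal polynomial for the weight $|b|^2$. Put $g=\Phi^*b$, where $\Phi^*(z)=z^{n-q}\overline{\Phi(1/\bar z)}$. We use the following standard facts \cite[Chs.~1--2]{simon}. First, $|g|=|f|$ on the circle, and there are orthogonal decompositions:
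\begin{equation}\label{decomp}
\mc M_n=\mc M_{n-1}\oplus\C f=z\mc M_{n-1}\oplus\C g.
\end{equation}
Second, the Szeg\H{o} recursion gives:
\begin{equation}\label{levinson}
h_{n+1}(b)=h_n(b)-|\ip{zf}{g}|^2/h_n(b).
\end{equation}
Third, Szeg\H{o}'s theorem states that $h_n(b)$ decreases to $\exp\int\log|b|^2$. This limit is $1$ when all zeros of $b$ lie in the closed unit disc.

\section{Worst-Case Bias for Discrete Processes}
We begin with finite alphabets. The upper bounds below follow the telescoping argument of \cite{sharan} and \cite[Sec.~4.5]{cover}. What is new is that they are attained for every $d$, $k$ and $|\caly|$:

\begin{theorem}\label{thm:discrete}
Fix $d$ and $\caly$. Over all finite $\calx,\calz$ and all stationary $d$-Markov processes:
\begin{align}
\sup B_T^{(k)}&=\frac{d\log|\caly|}{k-d+1}, && k\ge d,\label{dT}\\
\sup B_P^{(k)}&=\min\Big\{1,\frac{d}{k+1}\Big\}\log|\caly|, && k\ge1.\label{dP}
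\end{align}
The suprema are unchanged if we require $Z=\emptyset$, {\bf(A1)}, and strictly positive transition probabilities.
\end{theorem}

\begin{proof}
Monotonicity, stationarity and the chain rule give:
\begin{align*}
(k-d+1)B_T^{(k)}&\le\sum_{i=0}^{k-d}I(W_i;W^{-d-1}\mid W_{-d}^{i-1})\\
&=I(W_0^{k-d};W^{-d-1}\mid W_{-d}^{-1}),\\
(k+1)B_P^{(k)}&\le\sum_{i=0}^{k}I(W_i;Y^{-1}\mid W^{i-1})\\
&=I(W_0^k;Y^{-1}\mid W^{-1}).
\end{align*}
Both right-hand sides vanish upon further conditioning on $Y_{-d}^{-1}$, so both are at most $d\log|\caly|$. Also $B_P^{(k)}\le\bar I\le\log|\caly|$, since the DI over $N$ steps is at most $I(Y_1^N;W_1^N)$. This proves the upper bounds. For the examples, identify $\caly$ with the integers modulo $|\caly|$. A \emph{clock} of period $L$ is a process $\theta_i=\theta_{i-1}+1 \bmod L$ with a uniform phase.

To attain \eqref{dT}, let $L=k-d+1$. Take independently a clock of period $L$, i.i.d.\ uniform keys $U_i\in\caly^d$, and a process $Y_i=Y_{i-d}$ with $Y_1^d$ uniform. Let $X_i=(\theta_i,U_i,E_i)$, where:
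\[
E_i=\begin{cases}U_{i-d}+Y_{i-d}^{i-1},&\theta_i=0,\\ 0,&\text{otherwise.}\end{cases}
\]
This process is $d$-Markov, and $\bar I=0$ because $X^{-1}$ determines $Y$. Suppose $\theta_0=0$, an event of probability $1/L$ that is determined by $X_{-1}$. Each earlier time $i$ with $\theta_i=0$ uses its own key, drawn at time $i-d\le-L-d=-k-1$. Hence $X_{-k}^{-1}$ is independent of $Y$, whereas $X_{-k}^0$ determines $Y$. It follows that $\bar I_T^{(k)}=d\log|\caly|/L$.

To attain \eqref{dP}, let $L=k+1$. If $L\le d$, take $Y$ i.i.d.\ uniform and $X_i=Y_{i-L}$. For $L>d$ we need vectors $\gamma_1,\dots,\gamma_L\in\mathbb Z^d$ of which any $d$ cyclically consecutive ones have determinant $\pm1$. These are known from burst erasure coding \cite{ht}, and can be built for all $L\ge d$ by Euclid's algorithm, as follows. The identity matrix solves the case $(d,d)$. Appending a copy of the first $d$ columns turns a solution for $(L,d)$ into one for $(L+d,d)$. A solution for $(L,d)$ with $L>d$ can be normalized to $[I\ \ Q]$, and then $[-Q^{\mathsf T}\ \ I]$ solves $(L,L-d)$, as complementary minors agree up to sign.

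Now let a clock cut time into blocks of length $L$. In each block draw a fresh uniform $\xi\in\caly^d$ and let $Y$ take the values $\gamma_1\cdot\xi,\dots,\gamma_L\cdot\xi$. Set $X_i=(\theta_i,Y_{i-L})$. The first $d$ values of $Y$ in a block are uniform and independent of the past, and each later one is a function of the clock and the preceding $d$ values. At position $j$, the process $X$ must output $\gamma_j\cdot\xi'$, where $\xi'$ belongs to the previous block. The last $d$ samples contain $\gamma_l\cdot\xi'$ for $l=j-d,\dots,j-1$ (indices modulo $L$), in $X$ when $l\ge1$ and in $Y$ when $l\le0$. These values determine $\xi'$, so the process is $d$-Markov. By \eqref{bp}, $B_P^{(k)}=H(X_0\mid X^{-1})=d\log|\caly|/L$.

In each example one of $X_i,Y_i$ is a function of the past, so {\bf(A1)} holds. To obtain positive transitions, apply the same rules to arbitrary histories, and independently replace each of $X_i,Y_i$ by a uniform symbol with probability $\epsilon$. In the resulting stationary process the clock is uniform, and in the first example $Y_1^d$ is uniform and independent of the clock. From any such start, the unperturbed rules reproduce the law of the example after a bounded number of steps. Thus all finite-dimensional distributions converge as $\epsilon\ra0$, and with them every TDI and PDI. So does $\bar I$, which by the upper bound is a uniform limit of TDIs.
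\end{proof}

The clock makes $|\calx|$ grow with $k$, but this affects only the constant in \eqref{dT}. If the $\theta_i$ are instead i.i.d.\ bits that vanish with probability $1/L$, then $\calx$ does not depend on $k$, and the bias is multiplied by $(1-1/L)^{L-1}\ge1/e$.

\section{Worst-Case Bias for Gaussian Processes}
By a VAR($d$) process we mean the stationary solution of a stable recursion $S_i=\sum_{j=1}^dA_jS_{i-j}+\varepsilon_i$, where the $\varepsilon_i$ are i.i.d.\ centered Gaussian vectors with positive definite covariance. Let $Y_i\in\R^m$, and set:
\[
q\triangleq md,\qquad n\triangleq k-d.
\]
The information that $Y_{-d}^{-1}$ carries about the future is now unbounded over the class, so the preceding proof gives nothing. Its role will be taken by the following quantity, defined for $n\ge q$:
\[
\Gamma(n,q)\triangleq\frac{(n-q)!\,(n+q)!}{n!^2}=\prod_{j=1}^q\frac{n+j}{n+1-j}.
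\]
From the product we see that:
\begin{equation}\label{artanh}
\frac12\log\Gamma(n,q)=\sum_{j=1}^q\artanh\frac{2j-1}{2n+1}\ge\frac{q^2}{2n+1},
\end{equation}
and the ratio of the two sides tends to one as $q/n\ra0$.

\subsection{Representation of a Finite Window}
Let $e_i=W_i-E[W_i\mid W^{i-1}]$. These innovations are i.i.d.\ with covariance $\Sigma\succ0$, and $e_i$ is independent of $W^{i-1}$. A standard Kalman filter computation shows that a finite window recovers them up to a $q$-dimensional transient:

\begin{lemma}\label{lem:filter}
There are a real $q\times q$ matrix $F$ with spectral radius at most one, a real matrix $C$, and a linear function $\hat y_0\in\R^q$ of $W^{-1}$ such that, for every $i\ge0$, the vector
\[
r_i\triangleq e_i+CF^i\hat y_0
\]
equals $W_i$ minus a linear function of $W_{-d}^{i-1}$.
\end{lemma}

\begin{proof}
With $y_i=Y_{i-d}^{i-1}$ and $w_i=W_{i-d}^{i-1}$, the recursion reads:
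\[
W_i=Cy_i+C'w_i+\eta_i,\qquad y_{i+1}=Ay_i+A'w_i+\eta_i',
\]
where $\eta_i,\eta_i'$ are linear in $\varepsilon_i$. Let $\hat y_i=E[y_i\mid W^{i-1}]$ and $K=\Cov(y_1,e_0)\Sigma^{-1}$. Then:
\[
e_i=W_i-C\hat y_i-C'w_i,\qquad \hat y_{i+1}=A\hat y_i+A'w_i+Ke_i.
\]
Put $F=A-KC$. By induction $\hat y_i-F^i\hat y_0$ is linear in $W_{-d}^{i-1}$, which gives the claim about $r_i$.

Next, $y_{i+1}-\hat y_{i+1}=F(y_i-\hat y_i)+\eta_i'-K\eta_i$. The stationary covariance $P$ of $y_i-\hat y_i$ therefore satisfies $P\succeq FPF^{\mathsf T}$. Since the noise is nondegenerate, $P\succeq\Cov(y_0\mid w_0,S^{-d-1})\succ0$. Hence $P^{-1/2}FP^{1/2}$ is a contraction.
\end{proof}

\subsection{The Cost of Cancelling a Transient}
By the Cayley--Hamilton theorem, filtering $r$ with any multiple of the characteristic polynomial of $F$ removes the transient, however large it is. The price is that the innovations are amplified, by the factor $h_n$ at best. We therefore need the largest possible value of $h_n$.

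Effective versions of Szeg\H{o}'s theorem for polynomials were given by D\'egot and by Amoroso (see \cite{amoroso}). For the analogous problem in continuous time, the product constructions of Hal\'asz, K\'os and Denisov give the right order with a loss of $\pi^2/4$, and Erd\'elyi \cite{erdelyi}, who describes them, suggested that coincident exponents are extremal. The value at $(z-1)^q$ is classical \cite{hosking}. The differentiation step below is of the kind used to derive ladder operators \cite{ismail}.

\begin{theorem}\label{thm:poly}
Let $n\ge q\ge1$. If $b$ is monic of degree $q$ with all zeros in the closed unit disc, then $h_n(b)\le\Gamma(n,q)$. Equality holds for $b=(z-1)^q$.
\end{theorem}

\begin{proof}
Let $h_n^*$ be the maximum of $h_n$ over this compact set of polynomials. We will show that some maximizer, with $h=h_n(b)$ and $f,g$ as in \eqref{decomp}, satisfies:
\begin{equation}\label{goal}
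|\ip{zf}{g}|\le\frac{qh}{n+1}.
\end{equation}
Given this, \eqref{levinson} yields:
\begin{equation}\label{ratio}
\frac{h_{n+1}^*}{h_n^*}\ge1-\frac{q^2}{(n+1)^2}=\frac{\Gamma(n+1,q)}{\Gamma(n,q)}.
\end{equation}
Thus $h_n^*/\Gamma(n,q)$ is nondecreasing in $n$. Its limit is one, because $\Gamma(n,q)\ra1$ and, by the theorems of Szeg\H{o} and Dini, $h_n^*\ra1$. The inequality follows. We note that \eqref{goal} is false for general $b$, so maximality must be used.

We first split $\ip{zf}{g}$ into one term per zero. The functionals
\[
\lambda(p)=\ip{p}{f},\qquad\mu(p)=\ip{zp}{g}
\]
both vanish on $\mc M_{n-1}$. For a zero $a$ of $b$, write $f_a=f/(z-a)$ and $g_a=g/(z-a)$. Differentiating $f=\Phi b$ and $g=\Phi^*b$, and using $zf_a=f+af_a$, we obtain modulo $\mc M_{n-1}$:
\[
(zf)'\equiv(n+1)f+\sum_aaf_a,\qquad g'\equiv\sum_ag_a,
\]
where the sums count zeros with multiplicity. The operator $z\,d/dz$ is self-adjoint, so $\ip{z(zf)'}{g}=\ip{zf}{zg'}=\ip{f}{g'}$. Consequently:
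\begin{equation}\label{split}
(n+1)\ip{zf}{g}=\sum_a\tau_a,\quad\tau_a\triangleq\overline{\lambda(g_a)}-a\mu(f_a).
\end{equation}
It suffices to show that $|\tau_a|\le h$ for each $a$.

We next compare the two functionals. Since $|f|=|g|$ on the circle, $\lambda(f_a)=\int|f|^2/(z-a)$ and $\mu(g_a)=\int|f|^2z/(z-a)$, so:
\begin{equation}\label{diag}
\mu(g_a)=h+a\lambda(f_a).
\end{equation}
Let $\mc N_a$ be the space of multiples of $b/(z-a)$ of degree less than $n$. It contains $f_a$ and $g_a$, and it contains $\mc M_{n-1}$ with codimension one. Take a unit vector $p\in\mc N_a$ orthogonal to $\mc M_{n-1}$. By \eqref{decomp}, the squared distances of $p$ and $zp$ from $\mc M_n$ are $1-|\lambda(p)|^2/h$ and $1-|\mu(p)|^2/h$. As $zp-ap\in\mc M_n$, the second is $|a|^2$ times the first. Therefore:
\begin{equation}\label{compare}
|\lambda|\le|\mu|\text{ on }\mc N_a,\text{ with equality if }|a|=1.
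\end{equation}

Now choose, among the maximizers of $h_n$, one with the most zeros on the circle. If one copy of $a$ is moved to $a+\delta$, then $f-\delta f_a$ is a monic multiple of the new polynomial $b_\delta$. Thus $h_n(b_\delta)\le\|f-\delta f_a\|^2$ for all $\delta\in\C$, with equality at $\delta=0$. Both sides are smooth, so their gradients agree there:
\begin{equation}\label{gradient}
h_n(b_\delta)=h-2\re\big(\delta\lambda(f_a)\big)+O(|\delta|^2).
\end{equation}

Suppose $|a|<1$. Maximality and \eqref{gradient} give $\lambda(f_a)=0$. If $\lambda$ vanished on all of $\mc N_a$, then $f$ would also be the minimizer for $b_1=b/(z-a)$. We would then have $h=h_n(b_1)\le h_n((z-1)b_1)$, contrary to the choice of $b$. Hence the kernel of $\lambda$ in $\mc N_a$ is exactly $\mc M_{n-1}$. It contains $f_a$, so $\mu(f_a)=0$. By \eqref{compare} and \eqref{diag}, $|\tau_a|=|\lambda(g_a)|\le|\mu(g_a)|=h$.

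Suppose $|a|=1$. Moving $a$ along the circle in \eqref{gradient} shows that $a\lambda(f_a)$ is real. Since $\re\frac{a}{z-a}=-\frac12$ on the circle, $a\lambda(f_a)=-h/2$, and \eqref{compare} gives $|\mu(f_a)|=h/2$. The identity $1/(\bar z-\bar a)=-az/(z-a)$ shows that $\overline{\lambda(g_a)}=-a\mu(f_a)$. Hence $|\tau_a|=h$, which completes the proof of \eqref{goal}.

Finally let $b=(z-1)^q$. Then $f$ has real coefficients, so $\lambda(f_1)$ is real and the last paragraph applies for every $n$. The $q$ terms of \eqref{split} coincide, so \eqref{goal} is an equality. By \eqref{levinson}, $h_n(b)/\Gamma(n,q)$ does not depend on $n$, and thus equals its limit $1$.
\end{proof}

\subsection{The Exact Worst Case}
We can now answer the question for Gaussian processes:

\begin{theorem}\label{thm:gauss}
Fix $d$, $m$ and the dimension of $Z$. Over all VAR($d$) processes with scalar $X$:
\begin{equation}\label{gT}
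\sup B_T^{(k)}=
\begin{cases}
\infty,& d\le k<d+q,\\
\frac12\log\Gamma(k-d,q),& k\ge d+q,
\end{cases}
\end{equation}
while $\sup B_P^{(k)}=\infty$ for every $k\ge1$. The value in \eqref{gT} is approached by processes that satisfy {\bf(A1)}, have no feedback from $X$ to $Y$, and have $\bar I\ra0$.
\end{theorem}

\begin{proof}
Let $n=k-d\ge q$, and let $b$ be the characteristic polynomial of the matrix $F$ of Lemma \ref{lem:filter}. Its minimizer $f=\sum_{i=0}^nc_iz^i$ is real, $c_n=1$, and $f(F)=0$. Hence:
\[
\sum_{i=0}^nc_ir_i=\sum_{i=0}^nc_ie_i.
\]
The left side is $W_n$ minus a linear function of the $k$ samples $W_{-d}^{n-1}$. The right side has covariance $\|f\|^2\Sigma$. By Theorem \ref{thm:poly}:
\begin{equation}\label{loewner}
\Cov(W_0\mid W_{-k}^{-1})\preceq\Gamma(n,q)\Cov(W_0\mid W^{-1}).
\end{equation}
Conditioning also on $Z_0$ replaces each covariance by a Schur complement, which preserves \eqref{loewner}. By \eqref{bt}, $B_T^{(k)}\le\frac12\log\Gamma(n,q)$.

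For the lower bounds we may take $Z$ to be independent white noise and ignore it. Let $\mathsf L$ be the lag operator, $0<\rho<1$ and $\epsilon>0$. With independent standard white noises, $j=1,\dots,m$ and $Y^{(m+1)}=0$, define:
\begin{align*}
(1-\rho\mathsf L)^dY_i^{(j)}&=Y_{i-1}^{(j+1)}+\varepsilon_i^{(j)},\\
(1+\rho\mathsf L^d)X_i&=\epsilon Y_{i-1}^{(1)}+\varepsilon_i^{(0)}.
\end{align*}
This triangular system is a stable VAR($d$) without feedback. The variance of $X_0$ given $S^{-1}$ and $Y_0$ is one, and $X$ has spectral density:
\[
s_\rho(z)=\frac{1+\epsilon^2\sum_{j=1}^m|1-\rho z|^{-2dj}}{|1+\rho z^d|^2}.
\]
The Kolmogorov--Szeg\H{o} formula gives $\bar I=\frac12\int\log s_\rho$. Since $\int\log|1+\rho z^d|=0$ and $|1-\rho z|\ge|1-z|/2$:
\begin{equation}\label{smalldi}
\bar I\le\frac12\int\log\Big(1+\epsilon^2\sum_{j=1}^m\Big|\frac{2}{1-z}\Big|^{2dj}\Big).
\end{equation}
The right side does not depend on $\rho$, and it tends to zero with $\epsilon$ by dominated convergence.

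On the other hand, $\bar I_T^{(k)}=\frac12\log\sigma_\rho^2$, where $\sigma_\rho^2$ is the minimum of $\int|p|^2s_\rho$ over polynomials with $p(0)=1$ and degree at most $k$. Fix $\epsilon$, and suppose that $\sigma^2=\liminf_{\rho\ra1}\sigma_\rho^2$ is finite. Since $s_\rho\ge1/4$, the minimizers are bounded along a sequence realizing this limit. A subsequence converges to some $p$, and Fatou's lemma gives $\int|p|^2s_1\le\sigma^2$. This integral is finite only if:
\[
p=(1+z^d)\,u\quad\text{with}\quad(1-z)^q\mid u.
\]
In particular $k\ge d+q$. Moreover, $z^nu(1/z)$ is a monic multiple of $(z-1)^q$ of degree $n$, so $\sigma^2\ge\|u\|^2\ge\Gamma(n,q)$ by the equality case of Theorem \ref{thm:poly}. Letting $\rho\ra1$ and then $\epsilon\ra0$ proves both cases of \eqref{gT}.

For the PDI it suffices to take $m=d=1$, since further lags can have zero coefficients and further coordinates of $Y$ can be independent noise. For $a>1$ let:
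\begin{align*}
X_i&=a(Y_{i-1}-X_{i-1})+\varepsilon_i^{(0)},\\
Y_i&=a(Y_{i-1}-X_{i-1})+\epsilon\,\varepsilon_i^{(1)}.
\end{align*}
The coefficient matrix is nilpotent, so the system is stable. We have $X_i=\varepsilon_i^{(0)}-a\varepsilon_{i-1}^{(0)}+a\epsilon\,\varepsilon_{i-1}^{(1)}$, and therefore $\bar I\ge\int\log|1-az|=\log a$. Given $X^{-1}$ and $Y^{-k-1}$, running the second equation without its noise predicts $X_0$ with error variance $1+\epsilon^2\sum_{j=1}^ka^{2j}$. Thus $\bar I_P^{(k)}\ra0$ as $\epsilon\ra0$, and $a$ is arbitrary.
\end{proof}

In particular, the common choice $k=d$ can report an arbitrarily large influence where there is almost none. Once $k\ge(m+1)d$, the DI rate always lies within $\frac12\log\Gamma(k-d,q)$ of the TDI. Subtracting this constant from the TDI gives a lower bound with uniformly bounded error, which the PDI cannot provide.

\subsection{Vector-Valued Recipients}
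Inequality \eqref{loewner} holds for $X$ of any dimension, and the examples above can be padded with independent noise. The threshold $k=d+q$ is therefore the same in every dimension. However, taking determinants in \eqref{loewner} multiplies the bound by the dimension of $X$. The next result shows that this factor is not needed:

\begin{theorem}\label{thm:vector}
Fix $d$, $m$ and any dimensions for $X$ and $Z$. If $n=k-d\ge2q$, then over all VAR($d$) processes:
\[
\frac{q^2}{2n+1}\le\sup B_T^{(k)}\le\frac{9q^2}{n}.
\]
\end{theorem}

\begin{proof}
The lower bound follows from Theorem \ref{thm:gauss} and \eqref{artanh}. For the upper bound let $v_j=H(W_0\mid W_{-j}^{-1})-H(e_0)$. This sequence is nonincreasing, and $B_T^{(k)}\le v_k$ by \eqref{bt}. Given $W_{-d}^{-1}$, the vector $r_0^{N-1}$ of Lemma \ref{lem:filter} is a unit-triangular affine image of $W_0^{N-1}$. Hence:
\[
J_N\triangleq\sum_{i<N}v_{d+i}=\frac12\log\det\big(I+P_0^{1/2}G_NP_0^{1/2}\big),
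\]
where sums start at $i=0$, $P_0=\Cov(\hat y_0\mid W_{-d}^{-1})$, and $G_N=\sum_{i<N}(CF^i)^{\mathsf T}\Sigma^{-1}CF^i$.

Let $\ell=\lfloor n/(2q)\rfloor\ge n/(4q)$, and let $a_1,\dots,a_q$ be the eigenvalues of $F^\ell$. Newton interpolation gives, modulo $\prod_l(z-a_l)$:
\[
z^i\equiv\sum_{j<q}c_{i,j}\prod_{l\le j}(z-a_l),
\]
where $c_{i,j}$ is the sum of the $\binom ij$ monomials of degree $i-j$ in $a_1,\dots,a_{j+1}$. The absolute values of the coefficients on the right thus sum to at most $\sum_j\binom ij2^j=3^i$. For $\xi\in\R^q$, the vectors $x_i=G_\ell^{1/2}F^{\ell i}\xi$ therefore satisfy $|x_i|\le3^i\max_{j<q}|x_j|$. Since $\xi^{\mathsf T}G_{j\ell}\xi=\sum_{i<j}|x_i|^2$, we obtain $G_{2q\ell}\preceq9^{2q}G_{q\ell}$. These matrices are $q\times q$, so:
\[
q\ell\,v_k\le J_{2q\ell}-J_{q\ell}\le q^2\log9.
\]
The result follows because $4\log9<9$.
\end{proof}

We have not determined the exact supremum for vector-valued $X$. It may well equal the scalar value \eqref{gT}.

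\section{Numerical Comparison}
The formulas above can be inverted to find the shortest window that guarantees a given accuracy. Table \ref{tab} does this for a bias of $0.01$ nats. In the Gaussian case, \eqref{artanh} gives $k=50q^2+d$.

\begin{table}[h]
\caption{Smallest $k$ with worst-case bias at most $0.01$ nats}
\label{tab}
\centering
\begin{tabular}{l|rrrr}
 & $d=1$ & $d=2$ & $d=5$ & $d=10$\\ \hline
TDI, $|\caly|=4$ & 139 & 279 & 698 & 1396\\
PDI, $|\caly|=4$ & 138 & 277 & 693 & 1386\\
TDI, Gaussian, $m=1$ & 51 & 202 & 1255 & 5010\\
TDI, Gaussian, $m=4$ & 801 & 3202 & 20005 & 80010\\
PDI, Gaussian & none & none & none & none
\end{tabular}
\end{table}

The required window is linear in the hidden memory $d\log|\caly|$ for discrete processes, and quadratic in the hidden memory $md$ for Gaussian ones. The simulations of \cite{sc} use $k=d,d+1,d+2$ on randomly drawn discrete models. At those orders the worst-case discrete TDI bias is at least $(d/3)\log|\caly|$, and the Gaussian one is unbounded whenever $md\ge3$. Accuracy at such short windows must therefore come from properties of the process other than its order and size.

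\begin{thebibliography}{99}
\bibitem{massey} J. L. Massey, ``Causality, feedback and directed information,'' in \emph{Proc. ISITA}, 1990.
\bibitem{jiao} J. Jiao, H. H. Permuter, L. Zhao, Y.-H. Kim, and T. Weissman, ``Universal estimation of directed information,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, 2013.
\bibitem{ks} I. Kontoyiannis and M. Skoularidou, ``Estimating the directed information and testing for causality,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, 2016.
\bibitem{sc} G. Schamberg and T. P. Coleman, ``On the bias of directed information estimators,'' arXiv:1902.00580, 2019.
\bibitem{tsur} D. Tsur, O. Sabag, N. Kashyap, H. Permuter, and G. Kramer, ``Directed information: Estimation, optimization and applications in communications and causality,'' arXiv:2602.09711, 2026.
\bibitem{birch} J. J. Birch, ``Approximations for the entropy for functions of Markov chains,'' \emph{Ann. Math. Statist.}, vol. 33, 1962.
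\bibitem{sharan} V. Sharan, S. Kakade, P. Liang, and G. Valiant, ``Prediction with a short memory,'' in \emph{Proc. STOC}, 2018.
\bibitem{bbs} L. Barnett, A. B. Barrett, and A. K. Seth, ``Granger causality and transfer entropy are equivalent for Gaussian variables,'' \emph{Phys. Rev. Lett.}, vol. 103, 2009.
\bibitem{stokes} P. A. Stokes and P. L. Purdon, ``A study of problems encountered in Granger causality analysis from a neuroscience perspective,'' \emph{Proc. Natl. Acad. Sci. USA}, vol. 114, 2017.
\bibitem{barnett} L. Barnett and A. K. Seth, ``Granger causality for state-space models,'' \emph{Phys. Rev. E}, vol. 91, 2015.
\bibitem{zheng} Y. Zheng and A. Lamperski, ``Non-asymptotic error bounds for causally conditioned directed information rates of Gaussian sequences,'' arXiv:2512.06238, 2025.
\bibitem{simon} B. Simon, \emph{Orthogonal Polynomials on the Unit Circle, Part 1}. Amer. Math. Soc., 2005.
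\bibitem{cover} T. M. Cover and J. A. Thomas, \emph{Elements of Information Theory}, 2nd ed. Wiley, 2006.
\bibitem{ht} H. D. L. Hollmann and L. M. G. M. Tolhuizen, ``Optimal codes for correcting a single (wrap-around) burst of erasures,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, 2008.
\bibitem{amoroso} F. Amoroso, ``A remark on a theorem of Szeg\H{o},'' \emph{Ramanujan J.}, vol. 1, pp. 357--362, 1997.
\bibitem{erdelyi} T. Erd\'elyi, ``Inequalities for exponential sums,'' arXiv:1602.02315, 2016.
\bibitem{hosking} J. R. M. Hosking, ``Fractional differencing,'' \emph{Biometrika}, vol. 68, 1981.
\bibitem{ismail} M. E. H. Ismail and N. S. Witte, ``Discriminants and functional equations for polynomials orthogonal on the unit circle,'' \emph{J. Approx. Theory}, vol. 110, 2001.
\end{thebibliography}

\end{document}
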